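# When Must the Chair Fix the Agenda? Controlling Sequential Majority Voting before the Agents' Preferences Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential majority voting, candidates are eliminated by pairwise majority votes in an order set by a chair. When preferences are incomplete, a candidate is a strong possible winner if each completion of the preferences has an agenda that elects it. A chair, however, must usually act without knowing the completion. We ask what she can guarantee if she fixes the whole agenda in advance, and what she can guarantee if she picks each match after learning who won the previous ones. If all votes are interval orders, or there are at most four candidates, both chairs do as well as one who knows the completion, and control can be decided in polynomial time. Otherwise, knowing the completion can help. In general, deciding whether a candidate can be made to win is $\Sigma_2^p$-complete for the first chair and PSPACE-complete for the second. Recognizing strong possible winners is coNP-complete, which answers a question of Pini, Rossi, Venable and Walsh. With an unbounded number of candidates and agendas of any shape, all three results hold for five unweighted agents, only one of whom has an incomplete vote.

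## 1 Introduction

A committee often chooses among several options by comparing them two at a time and discarding each loser. Whoever orders these comparisons can influence the result. If the chair knows the agents' preferences, her power is well understood: she can elect exactly the members of the top cycle (Miller 1977).

Often the chair knows only part of the preferences. Pini et al. (2009) define four kinds of winner for this setting, by quantifying first over completions of the profile and then over agendas. They relate constructive control to *strong possible winners*, the candidates for which every completion has a winning agenda. In this definition the agenda may depend on preferences that nobody has revealed.

In this paper we study a chair who does not have this information. A *committed* chair announces one agenda, which has to work for every completion. An *adaptive* chair announces one match at a time. If uncertainty is described by an incomplete majority graph, neither is weaker than a chair who knows the completion. For incomplete profiles the situation is different, because agents are transitive. The result of one match can then reveal the result of another.

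We show that the three chairs have different powers, and that they all have the same power when votes are interval orders. No other kind of vote on five or more candidates has this property. We then determine the complexity of control for each chair. It is $\Sigma_2^p$-complete for the committed chair, PSPACE-complete for the adaptive chair, and coNP-complete for the chair who knows the completion. The last problem was left open by Pini et al. (2009). Five unweighted agents, four of them completely known, suffice for all three hardness results.

## 2 Background

**Preferences and profiles.** A *vote* is a strict partial order on a set of $m$ candidates. A *profile* $P$ is a list of votes with positive integer weights, written in binary, whose sum is odd. It is *unweighted* if all weights are 1. A *completion* extends each vote to a total order. In a completion, $X$ *beats* $Y$ if agents holding more than half the weight rank $X$ above $Y$.

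A vote is an *interval order* if $a>b$ and $c>d$ imply $a>d$ or $c>b$ (Fishburn 1970). Examples are top-$k$ lists, rankings of a subset of the candidates, and rankings of groups of candidates.

**Majority graphs.** The graph $M(P)$ has an edge from $X$ to $Y$ if agents holding more than half the weight have declared $X>Y$. Equivalently, $X$ beats $Y$ in every completion.

**Sequential majority voting.** An *agenda* is a binary tree of any shape with each candidate on exactly one leaf. Each internal node is a match between the winners of its two subtrees, and the loser is eliminated.

**Strong possible winners.** We write $A\in SP(P)$ if every completion of $P$ has an agenda won by $A$. We write $A\in SP(M(P))$ if the same holds for every way of orienting the missing edges of $M(P)$.

Let $S$ be a nonempty set of candidates. As matches are played, there is a first moment at which exactly one member of $S$ is left. We call this member the *last survivor* of $S$. If it beats every candidate outside $S$, it wins the election.

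The following facts are standard (Miller 1977; Lang et al. 2007).

**Lemma 1.**
1. *If $A$ reaches all surviving candidates in a digraph on these candidates, then one fixed sequence of matches elects $A$ in every completion whose majority graph contains that digraph.*
2. *In a complete profile, no agenda elects $A$ iff some nonempty set $S$ with $A\notin S$ beats every candidate outside $S$.*
3. *$A\in SP(M(P))$ iff $A$ reaches every candidate in $M(P)$.*

**Proof:** For item 1, take a spanning tree directed away from $A$ and repeatedly play a leaf against its parent. For item 2, if $S$ exists, its last survivor wins. If it does not, the set of candidates that $A$ cannot reach is empty, and item 1 applies. Item 3 follows in the same way, by orienting missing edges out of the unreachable set. □

## 3 Committed and adaptive winners

A *strategy* chooses two surviving candidates for the next match, given the winners of the previous matches. The completion is fixed throughout, but the chair does not know it.

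**Definition 1.** *Let $P$ be a profile and $A$ a candidate.*
- *$A$ is a* committed winner *($A\in CP(P)$) iff some agenda elects $A$ in every completion of $P$.*
- *$A$ is an* adaptive winner *($A\in AP(P)$) iff some strategy elects $A$ in every completion of $P$.*

The other exchange of quantifiers gives nothing new. Suppose that every agenda elects $A$ in some completion. Then no edge of $M(P)$ enters $A$, since otherwise we could play that match first. Raising $A$ as far as possible in each vote makes it beat everyone, so $A$ is a weak Condorcet winner in the sense of Pini et al. (2009).

Our small examples share one construction. For any $X$ and $Y$, two complete votes can be chosen that agree on $X>Y$ and cancel on all other pairs (McGarvey 1953). Given one incomplete vote and a set of *open* pairs, we can therefore add complete agents so that the incomplete vote decides the open pairs and all other results are fixed as we please. In a *triangle profile* we put $S=\{B,C,D\}$ and fix the pairs that are not open as follows:

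- $B$ beats $C$, $C$ beats $D$, and $D$ beats $B$;
- the members of $S$ beat all other candidates;
- $A$ beats all other candidates outside $S$.

The remaining results are arbitrary. Open pairs will never lie inside $S$ or join $A$ to a candidate outside $S$. Hence $A$ reaches everyone iff some member of $S$ is beaten from outside.

**Example 1.** Take the triangle profile on $A,\dots,F$ whose incomplete vote consists of the two chains $A>E>D$ and $F>B>C$. The open pairs are $\{B,E\}$, $\{A,C\}$ and $\{D,F\}$. No edge of $M(P)$ enters $S$, so $A\notin SP(M(P))$. Now consider the agenda
$$(((((B,E),C),D),F),A).$$
If $E$ beats $B$, the incomplete agent has $A>E>B>C$. Then $C$ reaches the final and loses to $A$. If $B$ beats $E$, the agent has $F>B>E>D$. Then $B$ beats $C$, $D$ beats $B$, $F$ beats $D$, and $A$ beats $F$. Thus $A\in CP(P)$.

## 4 Comparing the notions of winners

### 4.1 Arbitrary votes

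**Theorem 1.** *For every profile $P$,*
$$SP(M(P))\subseteq CP(P)\subseteq AP(P)\subseteq SP(P).$$
*Each inclusion is strict for some unweighted profile with one incomplete vote.*

**Proof:** The first inclusion follows from Lemma 1. An agenda, with its matches put in a fixed order, is a strategy. The matches that a strategy plays in one completion form an agenda. This gives the other two inclusions.

Example 1 shows that the first inclusion can be strict, and Theorem 2 below shows this for the third. For the second, take the triangle profile on $A,\dots,F$ whose incomplete vote declares only $E>B$ and $F>C$. The open pairs are $\{E,F\}$, $\{E,C\}$ and $\{F,B\}$.

The adaptive chair first plays $E$ against $F$. If $E$ wins, she knows that $E$ beats $C$. If $F$ wins, she knows that $F$ beats $B$. By Lemma 1, $A\in AP(P)$.

Suppose that one agenda always elects $A$. Run it on a completion $Q_1$ with $E>F>B>C$ and on a completion $Q_2$ with $F>E>B>C$. In both, the members of $S$ lose their open matches, so the last survivor of $S$ has not yet played one. It cannot be $D$, which beats everyone outside $S$.

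In $Q_1$ it cannot be $B$ either. Changing the vote to $E>B>F>C$ would preserve all earlier results and make $B$ win. Similarly, the vote $F>C>E>B$ shows that it cannot be $C$ in $Q_2$. So the last survivor is $C$ in $Q_1$ and $B$ in $Q_2$.

The two runs coincide until $E$ meets $F$. After that they differ only in which of the two went on, until this candidate meets $B$ or $C$. Such a meeting eliminates $B$ in $Q_2$ or $C$ in $Q_1$, so it cannot happen while two members of $S$ remain. The two runs therefore have the same last survivor, a contradiction. □

### 4.2 Interval orders

We next identify when the chair loses nothing by her ignorance.

**Theorem 2.**
1. *If all votes in $P$ are interval orders, or if $m\le4$, the four sets in Theorem 1 coincide and can be computed in polynomial time.*
2. *Let $\Pi$ be any vote on $m\ge5$ candidates that is not an interval order. There is an unweighted profile $P$, whose only incomplete vote is $\Pi$, with $AP(P)\ne SP(P)$.*

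**Proof:** For item 1, let $A\notin SP(M(P))$, and let $S\neq\emptyset$ be the set of candidates that $A$ does not reach in $M(P)$. No edge of $M(P)$ enters $S$. It suffices to show that $A\notin SP(P)$.

Consider a vote that is an interval order. The sets $U(s)=\{z:z>s\}$ are nested, so we can enumerate $S$ with $U(s_1)\subseteq U(s_2)\subseteq\cdots$. Note that $s_j\notin U(s_i)$ for $j\ge i$. Starting from the top, list $U(s_1)$, then $s_1$, then the unlisted members of $U(s_2)$, then $s_2$, and so on, ending with all remaining candidates. Order each group consistently with the vote.

This completes the vote, and a candidate outside $S$ is above $s_i$ only if it was declared to be. If we do this for every agent, $S$ beats every candidate outside it.

Now let $m\le4$. If $S$ contains all candidates but $A$, lower $A$ as far as possible in each vote, so that it loses to everyone. Otherwise $|S|\le2$, and some member of $S$ has no incoming edge in $M(P)$. Raise it as far as possible, so that it beats everyone.

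For item 2, name candidates so that $\Pi$ declares $A>B$ and $E>C$, but neither $A>C$ nor $E>B$. By transitivity these four are distinct and no other pair among them is declared. Any interleaving of the two chains thus extends to a completion of $\Pi$. Let $D$ be a fifth candidate, and take the triangle profile with open pairs $\{A,C\}$ and $\{E,B\}$. Every completion has $A>C$ or $E>B$, so $A\in SP(P)$.

Run any strategy on a completion with $A>E>B>C$. The last survivor $Z$ of $S$ has not played an open match, since it would have lost. If $Z=B$, switch to $A>B>E>C$. If $Z=C$, switch to $E>C>A>B$. If $Z=D$, change nothing. In each case the earlier results are preserved and $Z$ beats everyone outside $S$. Hence $A\notin AP(P)$. □

The last argument will be used twice more. We answer the chair's matches in a convenient way until the last survivor is identified, and only then choose the completion.

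## 5 Complexity of determining winners

The upper bounds hold for all weighted profiles. Membership in $SP(P)$ is in coNP by Lemma 1, and membership in $CP(P)$ is in $\Sigma_2^p$ by definition. For $AP(P)$, we search the game tree of depth $m-1$ and check, at each leaf not won by $A$, whether some completion gives those results. This takes polynomial space.

Our reductions with five agents use the following construction. Let $L_1,L_2$ be total orders. A set of *links* is a set of pairs $(p,q)$, with *tail* $p$ and *head* $q$, such that:

- $q$ is above $p$ in both $L_1$ and $L_2$;
- no candidate is both a tail and a head;
- each tail belongs to only one link.

A pair is now called *open* if it is a link or if $L_1$ and $L_2$ disagree on it.

**Lemma 2.** *Given $L_1$, $L_2$, a set of links and a vote $\Pi$, we can construct in polynomial time an unweighted profile with four complete agents and a fifth agent who votes $\Pi$. In every completion, the fifth agent decides the open pairs and $L_1$ decides all others.*

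**Proof:** Agents 1 and 2 vote $L_1$ and $L_2$. Group each head with its tails, and put every other candidate in a group of its own. Agent 3 ranks the groups one after another, with each head last in its group. Agent 4 reverses the order of the groups and of the tails within each group, but keeps the heads last. Agents 3 and 4 agree exactly on the links, where they prefer the tail. So the first four agents split 2–2 on open pairs, and 3–1 in favour of $L_1$ on the others. □

Below, $\Pi$ is the transitive closure of the comparisons that we list, and $>$ refers to the fifth agent unless another order is named. Adding pairs of opposite votes extends each five-agent result to any larger odd number of agents.

### 5.1 Strong possible winners

**Theorem 3.** *Deciding whether $A\in SP(P)$ is coNP-complete in each of these cases:*
1. *weighted agents and any fixed number $m\ge5$ of candidates;*
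2. *five unweighted agents, only one of them with an incomplete vote.*

**Proof:** For item 1 we reduce from number partitioning (Karp 1972). Given positive integers $k_i$ with sum $2k$, create for each $i$ an agent of weight $k_i$ who declares only $A>B$ and $E>C$. Add a complete agent of weight 1 who has $B>E$ and $C>A$. Using McGarvey's pairs of votes with weight $k+1$, fix all pairs except $\{B,E\}$ and $\{A,C\}$ as in a triangle profile.

Then $A\notin SP(P)$ iff, in some completion, $B$ beats $E$ and $C$ beats $A$. Each of these results needs weight at least $k$ from the incomplete agents. Each such agent can support either result but not both. So the completion exists iff the integers can be split evenly.

For item 2 we use the NP-complete problem of splitting the vertices of a loopless digraph into two sets that induce acyclic subgraphs (Bokal et al. 2004). The candidates are $A,B,B'$ and, for each vertex $z$, four candidates $r_z,z^+,z^-,s_z$.

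From the top, $L_1$ lists $B$, the $s_z$, $B'$, the blocks $(z^+,z^-)$, $A$, and the $r_z$. The order $L_2$ is the same except that it reverses the order of the blocks, keeping $z^+$ above $z^-$. The links are $(B',B)$, $(r_z,z^+)$ and $(z^-,s_z)$. The vote $\Pi$ declares $B'>B$ and, for each arc $(z,w)$, both $r_z>w^+$ and $z^->s_w$. Let $S_0$ consist of $B$, $B'$ and the $s_z$. These candidates form a cycle in $M(P)$.

Suppose that in some completion a nonempty set $S$ with $A\notin S$ beats everyone outside it. No $r_z$ is in $S$, since $A$ beats it. As $B$ beats all $z^\pm$, we get $S_0\subseteq S$. Put $V_1=\{z:z^+\in S\}$, and let $V_2$ be its complement.

For $z\in V_1$ and an arc $(z,w)$ we have $z^+>r_z>w^+$, so $V_1$ is acyclic. For $z\in V_2$ we have $z^-\notin S$, because $z^+$ beats $z^-$. Hence $s_z>z^->s_w$ for each arc $(z,w)$, so $V_2$ is acyclic.

Conversely, let $V_1,V_2$ be acyclic and topologically ordered. Complete $\Pi$ by listing, from the top:

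- $B'$, $B$, and the $r_z$ with $z\in V_2$;
- the pairs $z^+>r_z$ with $z\in V_1$, in topological order;
- the $z^-$ with $z\in V_1$, and then the $z^+$ with $z\in V_2$;
- the pairs $s_z>z^-$ with $z\in V_2$, in topological order;
- the $s_z$ with $z\in V_1$, and $A$.

Then $S_0\cup\{z^+,z^-:z\in V_1\}$ beats everyone outside it. □

By Theorem 2, the bound of five candidates in item 1 is the best possible unless P = NP.

### 5.2 Committed winners

We first encode a quantified formula as an ordering problem. A *test system* consists of a partial order $\Pi_0$ on a set $X$ and a list of *tests* $(u_j,v_j,W_j)$. Here $u_j,v_j\in X$, the set $W_j\subseteq X$ has one or two elements, and $v_j\notin W_j\cup\{u_j\}$. The *middle elements* $v_j$ are distinct. A *selection* picks one $w_j\in W_j$ for each test. A linear extension of $\Pi_0$ *fails* test $j$ if $u_j>v_j>w_j$.

Deciding a formula $\Phi=\exists y\,\forall x\,\psi$, where $\psi$ is a disjunction of terms with three literals each, is $\Sigma_2^p$-complete (Stockmeyer 1976; Wrathall 1976).

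**Lemma 3.** *From $\Phi$ we can construct in polynomial time a test system with these properties.*
1. *If $\Phi$ is true, there is a selection under which every linear extension fails some test.*
2. *If $\Phi$ is false, then for every selection and every $j$, some linear extension fails no test and ranks all of $W_j$ above both $u_j$ and $v_j$.*

**Proof:** Take two disjoint copies of the following.

- For each literal $\ell$, of either sign, there are elements $\ell$ and $\alpha_\ell$ and a test $(\alpha_{\neg\ell},\alpha_\ell,W)$. Here $W=\{\ell\}$ if the variable is universal, and $W=\{\ell,\neg\ell\}$ if it is existential.
- For each term $T=\ell_0\wedge\ell_1\wedge\ell_2$ there are elements $\beta_{T,0},\beta_{T,1},\beta_{T,2}$ and tests $(\ell_i,\beta_{T,i},\{\beta_{T,i+1}\})$, with indices modulo 3.

The order $\Pi_0$ places every $\alpha$ of each copy above every $\beta$ of the *other* copy.

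Let $y$ witness that $\Phi$ is true. In all tests of existential variables, select the literal that is true under $y$. Suppose that a linear extension fails no test. The lowest $\alpha$ belongs, say, to copy 2. Then, within copy 1, every $\alpha$ is above every $\beta$. We now work in copy 1.

For each variable, consider the test whose middle element is the lower of its two $\alpha$'s. Its selected literal must be above that element, and hence above every $\beta$. These literals form an assignment extending $y$, so they include all three literals of some term $T$. If $\beta_{T,i}$ is the highest $\beta$ of $T$, then $\ell_i>\beta_{T,i}>\beta_{T,i+1}$. This test fails, a contradiction.

Now let $\Phi$ be false. Fix a selection and a test $j$, say in copy 2. For each existential variable $z$, make true the literal selected in the test of copy 1 with middle element $\alpha_z$. Extend this to an assignment that falsifies every term. Order $X$ in the following groups, where superscripts indicate the copy:
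$$\text{true literals}^1>\alpha^1>\beta^2>\text{literals}^2>\alpha^2>\beta^1>\text{false literals}^1 .$$
This extends $\Pi_0$, and no test of copy 2 fails. If $j$ is the test of a literal, $W_j$ is already above $u_j$ and $v_j$. If $j$ has middle element $\beta_{T,i}$, we obtain this by placing $\beta_{T,i+1}$ above $\beta_{T,i}$.

In copy 1, each variable has a test whose selected literal is true. Make the middle element of that test the lower of the variable's two $\alpha$'s. Then neither of its tests fails. For each term $T$, choose a false literal $\ell_i$ and put $\beta_{T,i}>\beta_{T,i+2}>\beta_{T,i+1}$. Then none of its three tests fails. □

**Theorem 4.** *Deciding whether $A\in CP(P)$ is $\Sigma_2^p$-complete, even for five unweighted agents of whom only one has an incomplete vote.*

**Proof:** Take the test system of Lemma 3. The candidates are $A$, the elements of $X$, and, for each test $j$, new candidates $t_j,s_j,c_j,g_j,k_j$ and $l_{j,w}$ for $w\in W_j$. Put
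$$G_j=\{v_j\}\cup\{l_{j,w}:w\in W_j\}.$$

Both $L_1$ and $L_2$ list, from the top, all $t_j$, all $s_j$, all $c_j$, $A$, all $g_j$, and then the remaining candidates. Each set $G_j\cup\{k_j\}$ is consecutive, with the $l_{j,w}$ above $k_j$. The only difference between the orders is that $v_j$ is first in this set in $L_1$ and last in $L_2$.

The links are $(k_j,t_j)$, $(c_j,t_j)$ and $(g_j,s_j)$. The other open pairs are $\{v_j,k_j\}$ and $\{v_j,l_{j,w}\}$. The vote $\Pi$ contains $\Pi_0$ and declares
$$g_j>k_j>u_j,\qquad w>l_{j,w},\qquad l_{j,w}>t_j,\qquad l_{j,w}>s_j,\qquad c_j>t_j .$$
These comparisons are acyclic. We show that $A\in CP(P)$ iff $\Phi$ is true.

*Suppose that $\Phi$ is true.* Take the selection of Lemma 3(1), write $l_j=l_{j,w_j}$, and form the subtrees
$$T_j=(((((v_j,l_j),k_j),t_j),s_j),c_j).$$
If $k_j>v_j>l_j$, then $k_j$ beats $v_j$ and $t_j$, and $s_j$ wins $T_j$. In this case $g_j>k_j>l_j>s_j$, so $g_j$ beats $s_j$. Otherwise $v_j$ or $l_j$ eliminates $k_j$ and loses to $t_j$. Then $t_j$ beats $s_j$, and $c_j$ wins $T_j$.

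Every completion fails some test $j$, and then $k_j>u_j>v_j>w_j>l_j$. So some $T_j$ is won by $s_j$. Join the subtrees in any way. The winner is some $s_i$ that won $T_i$, and is therefore beaten by $g_i$. Bring in all the $g_j$ one at a time, after which one of them is left. Finally, $A$ beats that candidate and all unused candidates.

*Suppose that $\Phi$ is false.* Fix an agenda and an order of its matches. Define a *reference run* in which $L_1$ decides the pairs that are not open, tails beat their heads, and each $v_j$ loses any open match. Thus $v_j$ plays at most one open match. If its opponent is $l_{j,w}$, select $w_j=w$. Otherwise select $w_j$ arbitrarily.

Let $S$ consist of all $t_j,s_j,c_j$, and let $Z$ be its last survivor in the reference run. If $Z$ is $t_j$ or $s_j$, call test $j$ *special*. If $Z$ is some $c_j$, no test is special. Let $\lambda$ be the order on $X$ given by Lemma 3(2) for the special test, or for any test if there is none.

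Call a test $j$ that is not special *deviant* if $v_j$ meets $l_{j,w_j}$ in the reference run but is above $w_j$ in $\lambda$. Since $\lambda$ fails no test, $v_j$ is then above $u_j$. We complete $\Pi$ by inserting the other candidates into the gaps of $\lambda$.

- For the special test $j$, use the gap just above the higher of $u_j$ and $v_j$. Insert there the $l_{j,w}$, then $Z$, then $g_j$, then $k_j$.
- For every other test, put each $l_{j,w}$ in the gap just below $w$. Put $k_j$ in the gap just above $u_j$ if $j$ is deviant, and above all of $X$ otherwise.
- Put $A$ and the remaining $g_j,c_j$ at the very top, and the remaining $t_j,s_j$ at the very bottom.

This order extends $\Pi$ and has the following properties.

(a) $Z$ beats every candidate outside $S$. Every tail beats its head, except for the link entering $Z$ from outside $S$, if there is one. The reference run has not played that link by the time $Z$ becomes the last survivor, since $Z$ would have lost.

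(b) If $j$ is not deviant, the open match of $v_j$ in the reference run, if any, has the same result in this completion.

(c) If $j$ is deviant, every member of $G_j$ beats $k_j$ in this completion. In the reference run, $v_j$ does not meet $k_j$.

Compare the actual run with the reference run until $Z$ becomes the last survivor. We claim that each match has the same winner in both, except that a member of a deviant $G_j$ may be replaced by another member of $G_j$. We use induction on the matches.

If neither player is in a deviant $G_j$, the claim follows from (a) and (b). A match inside one $G_j$ is won by a member of $G_j$. By (c), a match between a deviant $G_j$ and $k_j$ is won by $G_j$ in both runs. Any other match involving $G_j$ is decided by $L_1$. Its result does not depend on which member plays, because $G_j\cup\{k_j\}$ is consecutive.

Hence $Z$ is also the last survivor in the actual run, and by (a) it wins the election. □

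### 5.3 Adaptive winners

**Theorem 5.** *Deciding whether $A\in AP(P)$ is PSPACE-complete. This holds even for five unweighted agents of whom only one has an incomplete vote, and even if $A$ is known to be in $SP(P)$.*

**Proof:** We reduce from the PSPACE-complete problem of deciding
$$\Phi=\exists y_1\forall x_1\cdots\exists y_n\forall x_n\,\varphi,$$
where $\varphi$ is in conjunctive normal form (Stockmeyer and Meyer 1973). We may assume that every clause has an existential literal, since any other clause is either a tautology or makes $\Phi$ false.

*Minor candidates.* There are *hubs* $e,f,a_1,b_1,\dots,a_n,b_n$, where $a_i$ and $b_i$ are called *partners*. For each $j\le n$, *ring* $j$ is the cyclic sequence
$$e,\ a_j,\dots,a_n,\ f,\ b_j,\dots,b_n,$$
with a new candidate, called a *pawn*, inserted between each two consecutive hubs. Each hub on a ring thus has a *next* and a *previous* pawn there. The two neighbours of a pawn are never partners. Hubs and pawns are the *minor* candidates.

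*Requirements.* We associate an ordered pair of minor candidates with each literal. The literals $x_i$ and $\neg x_i$ get $(a_i,b_i)$ and $(b_i,a_i)$. The literals $y_j$ and $\neg y_j$ get $(e,p)$, where $p$ is respectively the next and the previous pawn of $e$ on ring $j$. We form sets of pairs $R_1,\dots,R_r$, called *requirements*, of two kinds:

- for each clause, the set of pairs of its literals;
- for each ring and each hub $h$ on it, the set $\{(h,p),(h,p')\}$, where $p,p'$ are the neighbours of $h$ on that ring.

*Major candidates.* The other candidates form blocks $N_0,\dots,N_r$, with $A\in N_0$. Apart from $A$, they are the ends of the following disjoint links.

- For each $t$ and each $(u,v)\in R_t$, there is a link $(p,q)$ with $p\in N_{t-1}$ and $q\in N_t$. The vote $\Pi$ declares $p>u$ and $v>q$.
- There is a link $(p^*,q^*)$ with $p^*\in N_0$ and $q^*\in N_r$. The vote $\Pi$ puts $p^*$ above all pawns and $q^*$ below all hubs.
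- Each block contains one internal link, whose tail is declared above its head.

Both $L_1$ and $L_2$ list $N_r,\dots,N_0$ from the top, in the same way, followed by the minor candidates. In each block, the head of the internal link is first and its tail is last. So each block forms a cycle in $M(P)$.

In $L_1$ the hubs precede the pawns, with each $a_i$ directly before $b_i$. We obtain $L_2$ by moving the pawns before the hubs and swapping all partners. The open pairs of minor candidates are therefore the hub–pawn pairs and the pairs of partners.

By transitivity, $A$ reaches all candidates in either of two situations:

(i) the fifth agent ranks some pawn above some hub, so that $p^*$ beats $q^*$;

(ii) each $R_t$ contains a pair $(u,v)$ with $u>v$, so that a member of $N_{t-1}$ beats a member of $N_t$.

The paths concerned have only major candidates as intermediate vertices. Every requirement contains a pair (hub, pawn), so (ii) holds whenever (i) does not. Thus $A\in SP(P)$.

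*Suppose that $\Phi$ is true.* For $i=1,\dots,n$, the chair chooses $y_i$ by a winning strategy of the existential player. She plays each hub of ring $i$ against its next pawn if $y_i$ is true, and against its previous pawn otherwise. She then plays $a_i$ against $b_i$, and sets $x_i$ true iff $a_i$ wins. The loser is on no later ring.

If a pawn ever wins, she stops, having witnessed (i). Otherwise she ends with witnesses for (ii). All major candidates are still present, so Lemma 1 lets her elect $A$.

*Suppose that $\Phi$ is false.* Let $x_i=F_i(y_1,\dots,y_i)$ be a winning strategy of the universal player. Given any strategy of the chair, answer its matches as follows.

- $L_1$ decides the pairs that are not open, tails beat their heads, and hubs beat pawns.
- Ring $j$ becomes *set* when one of its hubs first beats one of that hub's two neighbours on the ring. We record $y_j$ as true iff it was the next pawn.
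- If $a_i$ meets $b_i$ when rings $1,\dots,i$ are all set, $a_i$ wins iff $F_i(y_1,\dots,y_i)$ is true. If they meet earlier, $a_i$ wins.

Continue to the end of the election. Let $\Rightarrow$ be the transitive closure of the results of the open matches between minor candidates. It is a strict partial order. We have $u\Rightarrow v$ only if $u$ beat $v$, or $u$ beat its partner after that partner had beaten the pawn $v$.

We claim that some requirement contains no pair $(u,v)$ with $u\Rightarrow v$. Suppose otherwise. A pawn $p$ is eliminated only once, so two distinct hubs with $h\Rightarrow p$ must be partners. Hence $h\Rightarrow p$ holds for at most one of the two neighbours of $p$.

By the ring requirements, every hub $h$ on ring $j$ has a neighbour $p$ there with $h\Rightarrow p$. The ring has as many pawns as hubs, so these pairs form a perfect matching of the ring. Either every hub is matched to its next pawn, or every hub is matched to its previous one. Let $y_j^*$ be true in the first case and false in the second. If ring $j$ was set, its recorded value is $y_j^*$.

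Suppose that $a_i$ met $b_i$. The loser lies on each of the rings $1,\dots,i$. It did not beat its partner, so it must have beaten its matched pawn on each of these rings itself, before being eliminated. These rings were thus already set, and the result followed
$$x_i^*=F_i(y_1^*,\dots,y_i^*).$$
Define $x_i^*$ by this equation for all $i$. Then every literal whose pair lies in $\Rightarrow$ is true under $(y^*,x^*)$. By the clause requirements, this assignment satisfies $\varphi$. This contradicts the choice of the $F_i$ and proves the claim.

Let $R_t$ be a requirement given by the claim. Put $S=N_t\cup\dots\cup N_r$, and let $Z$ be the last survivor of $S$. The open pairs between $S$ and its complement are $(p^*,q^*)$ and the links of $R_t$.

Let $\lambda$ be a linear extension of $\Rightarrow$ on the minor candidates. Consider the vote that lists $A$ and all tails, then $\lambda$, and then all heads. It extends $\Pi$ and agrees with all our answers. If $Z$ is not the head of a link from outside $S$, it beats everyone outside $S$, and we are done.

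Otherwise let $(p,Z)$ be that link. It had not been played when $Z$ became the last survivor. We choose $\lambda$ and move $p$ and $Z$ as follows.

- If the link belongs to $(u,v)\in R_t$, choose $\lambda$ with $v$ above $u$. This is possible because $u\not\Rightarrow v$. Insert $Z>p$ directly below $v$.
- If it is $(p^*,q^*)$, choose $\lambda$ with all hubs above all pawns. Insert $Z>p$ between the hubs and the pawns.

The new vote extends $\Pi$ and agrees with all answers given until $Z$ became the last survivor. Now $Z$ beats everyone outside $S$, so the strategy does not elect $A$. □

In this reduction the chair gathers her information from matches between minor candidates, none of whom can win under any agenda.

If the number of agents and of incomplete votes is unrestricted, the problem remains PSPACE-hard when the chair also sees the vote counts. For each pair that is not open, add an agent who is undecided on that pair only. Then add complete agents so that, as before, the fifth agent breaks an exact tie on open pairs and $L_1$ decides the rest. In the second half of the proof, let each new undecided agent vote against the fifth agent on its pair. The counts then reveal nothing beyond the winners.

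## 6 Related work

The closest work is that of Pini et al. (2009), who introduce $SP(P)$, prove $SP(M(P))\subseteq SP(P)$, and leave the complexity of $SP(P)$ open. Pini et al. (2011) and Lang et al. (2012) continue the comparison of profiles with majority graphs, and call these candidates necessary Schwartz winners. The observation that the two sets can differ belongs to that line of work, as we recall it through a weighted example with five candidates. We know of no earlier determination of the complexity of $SP(P)$, and of no study of $CP(P)$ or $AP(P)$.

Xia and Conitzer (2011), Lang et al. (2012) and Bredereck et al. (2015) prove hardness results for possible and necessary winners when the agenda is part of the input. In our problems the chair chooses the agenda, so the reductions have to exclude every alternative agenda or strategy.

Lang et al. (2007) and Aziz et al. (2015) study incomplete majority graphs, whose missing edges can be oriented independently. Vu, Altman and Shoham (2009) study the design of knockout tournaments with independent random results. Blažej et al. (2024) give parameterized algorithms for finding a balanced bracket under imperfect information. Our hardness results instead rest on the dependence between matches that transitivity creates.

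Curello and Sinander (2023) show that an adaptive chair who knows nothing about the votes can do as well as a fully informed one. Their committee builds a ranking and does not eliminate candidates. PSPACE-hardness is known for online candidate control (Hemaspaandra, Hemaspaandra and Rothe 2017) and for adaptive match throwing in a given, possibly unbalanced, bracket (Chaudhary, Molter and Zehavi 2024).

Two of our tools have earlier sources. Building majority graphs from pairs of agents who agree only on disjoint stars is a technique used by Bachmeier et al. (2019). Tests that forbid one element to lie between two others are modelled on the polygraphs of Papadimitriou (1979).

## 7 Conclusions

We have studied how a chair's control over sequential majority voting depends on when she must choose the agenda. If votes are interval orders, or there are at most four candidates, the timing is irrelevant and the majority graph gives the answer. With arbitrarily many candidates and agendas of any shape, one incomplete vote among five unweighted agents is enough to make control

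- coNP-complete, if the chair will learn the completion before choosing the agenda;
- $\Sigma_2^p$-complete, if she must commit to the agenda first;
- PSPACE-complete, if she chooses the matches one at a time.

These results bear on preference elicitation. As long as the revealed preferences are interval orders, a candidate who can be elected in every completion can be elected by one agenda computed from the answers so far. Answers to unrelated pairwise questions do not carry this guarantee.

We have not determined the complexity of these problems for three agents, or for balanced agendas. In particular, we do not settle the question of Pini et al. (2009) about fair strong possible winners.

## References

Aziz, H.; Brill, M.; Fischer, F.; Harrenstein, P.; Lang, J.; and Seedig, H. G. 2015. Possible and necessary winners of partial tournaments. *JAIR* 54.

Bachmeier, G.; Brandt, F.; Geist, C.; Harrenstein, P.; Kardel, K.; Peters, D.; and Seedig, H. G. 2019. $k$-Majority digraphs and the hardness of voting with a constant number of voters. *JCSS* 105.

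Blažej, V.; Gupta, S.; Ramanujan, M. S.; and Strulo, P. 2024. On controlling knockout tournaments without perfect information. arXiv:2408.15068.

Bokal, D.; Fijavž, G.; Juvan, M.; Kayll, P. M.; and Mohar, B. 2004. The circular chromatic number of a digraph. *J. Graph Theory* 46.

Bredereck, R.; Chen, J.; Niedermeier, R.; and Walsh, T. 2015. Parliamentary voting procedures: agenda control, manipulation, and uncertainty. arXiv:1509.02424.

Chaudhary, J.; Molter, H.; and Zehavi, M. 2024. Adaptive manipulation for coalitions in knockout tournaments. arXiv:2412.11799.

Curello, G., and Sinander, L. 2023. Agenda-manipulation in ranking. *Review of Economic Studies* 90.

Fishburn, P. C. 1970. Intransitive indifference with unequal indifference intervals. *J. Mathematical Psychology* 7.

Hemaspaandra, E.; Hemaspaandra, L. A.; and Rothe, J. 2017. The complexity of controlling candidate-sequential elections. *Theoretical Computer Science* 678.

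Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*.

Lang, J.; Pini, M. S.; Rossi, F.; Venable, K. B.; and Walsh, T. 2007. Winner determination in sequential majority voting. In *Proc. IJCAI*.

Lang, J.; Pini, M. S.; Rossi, F.; Salvagnin, D.; Venable, K. B.; and Walsh, T. 2012. Winner determination in voting trees with incomplete preferences and weighted votes. *Autonomous Agents and Multi-Agent Systems* 25.

McGarvey, D. C. 1953. A theorem on the construction of voting paradoxes. *Econometrica* 21.

Miller, N. R. 1977. Graph-theoretical approaches to the theory of voting. *American J. Political Science* 21.

Papadimitriou, C. H. 1979. The serializability of concurrent database updates. *JACM* 26.

Pini, M. S.; Rossi, F.; Venable, K. B.; and Walsh, T. 2009. Dealing with incomplete agents' preferences and an uncertain agenda in group decision making via sequential majority voting. arXiv:0909.4441.

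Pini, M. S.; Rossi, F.; Venable, K. B.; and Walsh, T. 2011. Possible and necessary winners in voting trees: majority graphs vs. profiles. In *Proc. AAMAS*.

Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3.

Stockmeyer, L. J., and Meyer, A. R. 1973. Word problems requiring exponential time. In *Proc. STOC*.

Vu, T.; Altman, A.; and Shoham, Y. 2009. On the complexity of schedule control problems for knockout tournaments. In *Proc. AAMAS*.

Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3.

Xia, L., and Conitzer, V. 2011. Determining possible and necessary winners given partial orders. *JAIR* 41.
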